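# Optimal Partially Nested Output Feedback With Bounded, Locally Observed Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper solves an $N$-player LQG output feedback problem in which communication delays vary randomly and the current delay regime need not be known to the players. The delays are assumed to be bounded, independent of the plant noise, and short enough to preserve partial nestedness. Messages relay everything their sender knows, and the initial state has the stationary Kalman prior. The delays may be nonstationary and correlated across links and time. We construct a controller from two families of coupled Riccati equations, and show that on every horizon its cost is within a fixed constant of the optimum over all nonlinear policies. The families are finite when a finite Markov chain drives the delays. The optimal gains are themselves the state of a jump linear system, and an example shows that switching among finitely many linear controllers can be strictly suboptimal. The result extends and corrects the two player state feedback theorem of Matni, Lamperski and Doyle.

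## 1. Introduction

Decentralized linear quadratic control with *fixed* delays is well understood when information travels at least as fast as the effect of the inputs. Such problems are partially nested, so linear policies are optimal (Radner, 1962; Ho and Chu, 1972). Lamperski and Lessard (2015) solve the state feedback case on general graphs. For output feedback on strongly connected graphs, Lamperski and Doyle (2012) reduce the problem to centralized Riccati equations and a quadratic program. More recently, You and Zhang (2026), building on Mahajan and Nayyar (2014), obtain finite horizon Riccati solutions for a class of partially nested output feedback problems in which the agents choose what to share.

Less is known when the network is random. Chang and Lall (2011), Asghari et al. (2016) and Ouyang et al. (2018) solve state feedback problems with acknowledged packet drops on particular architectures. Mishra et al. (2015) allow locally observed random parameters in the plant and the cost, under a fixed sharing pattern. Wang and Xiong (2020) compute gains for estimator-based controllers under random delays.

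The closest work is that of Matni et al. (2014). They treat two players with state feedback and bounded varying delay, and assume that acknowledgments reveal the current delays to both players. They leave open the cases of several players and of an unknown delay regime.

We address both questions, and at the same time pass to noisy output feedback. We retain bounded delays and partial nestedness, and take the stationary Kalman prior as the initial condition. No separate acknowledgment channel is required: a player may learn of delays elsewhere only through the ordinary delayed messages, which relay all that their sender knows. We know of no earlier exact solution of this output feedback problem, even with acknowledgments.

Two obstacles arise. First, a delayed measurement mixes several innovations, so the problem no longer separates into one problem per disturbance. We therefore treat the response to the recent innovations as the state of a second control problem, whose inputs are the controller gains. Second, a player who does not know the current delays cannot tell which gains the others are using. We therefore index all controller coordinates by the recent network paths that are still possible.

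The split into old and recent information follows Lamperski and Doyle (2012). Indexing by private information is the prescription idea of Nayyar et al. (2013). The analysis of the Riccati equations adapts standard arguments for jump systems (Costa et al., 2005).

Section 2 states the problem. Section 3 introduces the controller coordinates and gives the main result with its consequences. Section 4 proves optimality, and Section 5 concludes. Supporting proofs are collected in the Appendix.

## 2. Problem Formulation

### 2.1 Notation

We write $x_{s:t}$ for $(x_s,\dots,x_t)$ and $\|z\|_M^2$ for $\langle z,Mz\rangle$. The adjoint of $M$ is $M^*$ and its pseudoinverse is $M^\dagger$. A superscript $i$ selects the rows belonging to player $i$. The blocks $C_i$ and $B_j$ correspond to the measurement of player $i$ and the input of player $j$. Plant signals with negative time index are zero.

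### 2.2 The $N$-player problem

The plant is

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\tag{1}$$

with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. Player $i$ measures $y^i_t$ and chooses $u^i_t$. The vectors $x_0\sim\mathcal N(0,P)$, $w_t\sim\mathcal N(0,W)$ and $v_t\sim\mathcal N(0,W_v)$ are mutually independent. Their covariances may be singular and need not be block diagonal.

We assume that $P$ is a fixed point of the Kalman covariance recursion:

$$P=A(P-LL^\top)A^\top+W,\qquad L:=PC^\top(FF^\top)^\dagger F,\tag{2}$$

where $FF^\top=CPC^\top+W_v$ and $F$ has full column rank $r$.

The network state $\theta_t$, $t\ge -D$, is a Markov chain on a countable set $\Theta$, independent of $(x_0,w,v)$. Its initial law is arbitrary, its transition probabilities are $p(a,b)$, and each state has finitely many successors.

Player $i$ makes a local observation $o^i_t=o^i(\theta_t)$ of the network. This observation determines its incoming *effective delays* $e^{ij}_t=e^{ij}(\theta_t)\in\{0,\dots,D\}$, where $D\ge1$ and $e^{ii}_t=0$. Given an *acknowledgment lag* $H\in\{0,\dots,D\}$, the information of player $i$ is

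$$\mathcal I^i_t=\{\theta_{-D:t-H}\}\cup\{(y^j_s,o^j_s):1\le j\le N,\ s\le t-e^{ij}_t\}.\tag{3}$$

We assume the following along every sequence of possible transitions.

* **(A1)** Nothing is forgotten: $t-e^{ij}_t$ is nondecreasing in $t$.
* **(A2)** Messages relay what their sender knows: if $s=t-e^{ij}_t$, then $s-e^{jk}_s\le t-e^{ik}_t$ for every $k$.
* **(A3)** Messages are no slower than the plant: $C_iA^{k-1}B_j=0$ whenever $1\le k<e^{ij}_t$.

**Remark 2.1.** Every finite-valued observation process $(o^1_t,\dots,o^N_t)$ has such a Markov description: let $\theta_t$ be its history. The case $H=0$ is the acknowledgment assumption of Matni et al. (2014). If $H=D$ and the local observations up to time $t$ jointly determine $\theta_t$, then the first term of (3) is redundant. This is the case of no acknowledgment channel.

A policy $\gamma$ is *admissible* if $u^i_t=\gamma^i_t(\mathcal I^i_t)$ for Borel maps $\gamma^i_t$. Its cost over $T$ steps is

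$$J_T(\gamma)=\sum_{t=0}^{T-1}\ell_t,\qquad \ell_t:=\mathbb E\left[x_t^\top Qx_t+u_t^\top Ru_t\right].\tag{4}$$

**Problem 2.1.** Find an admissible $\gamma^*$ such that $\limsup_{T\to\infty}\frac1T\left(J_T(\gamma^*)-J_T(\gamma)\right)\le0$ for every admissible $\gamma$.

We take $Q\succeq0$, $R\succ0$, $(A,B)$ stabilizable and $(Q^{1/2},A)$ detectable. There is then a constant $c_0$ such that every trajectory of $z_{t+1}=Az_t+Bu_t+\varepsilon_t$ satisfies

$$\sum_{t=\tau}^{T}\|z_t\|^2\le c_0\Big(\|z_\tau\|^2+\sum_{t=\tau}^{T-1}\big(\|z_t\|_Q^2+\|u_t\|_R^2+\|\varepsilon_t\|^2\big)\Big).\tag{5}$$

To see this, choose $O$ with $A-OQ^{1/2}$ stable, and view $OQ^{1/2}z_t+Bu_t+\varepsilon_t$ as the input of that stable system.

## 3. Main Result

### 3.1 Innovations and Partial Nestedness

Let $\eta_t$ be the output of (1) under zero input. By (2), the innovations of its Kalman filter are $F\xi_t$, where the $\xi_t$ are independent $\mathcal N(0,I_r)$ vectors. Adding the response to the input to the filtered estimate gives a process $z_t$ with

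$$z_t=Az_{t-1}+Bu_{t-1}+L\xi_t,\qquad y_t=C(Az_{t-1}+Bu_{t-1})+F\xi_t.\tag{6}$$

The error $x_t-z_t$ does not depend on the input. It is centered, has covariance $P-LL^\top$, and is independent of $(\theta,\xi_{0:t})$.

Set $G_0=F$ and $G_k=CA^kL$ for $k\ge1$, so that $\eta_t=\sum_kG_k\xi_{t-k}$. Stack the recent innovations as $\bar\xi_t=(\xi_t,\dots,\xi_{t-D+1})$. For $0\le k<D$, define

$$\Gamma^{j,k}=\big[\,\underbrace{0\ \cdots\ 0}_{k}\ \ G^j_0\ \cdots\ G^j_{D-1-k}\,\big].$$

Then $\eta^j_{t-k}-\Gamma^{j,k}\bar\xi_t$ is a linear function of $\xi_{0:t-D}$. Let $\Gamma^i(\theta)$ stack all $\Gamma^{j,k}$ with $e^{ij}(\theta)\le k<D$. Let $\mathcal O^i_t$ denote (3) with the measurements $y$ deleted.

**Lemma 3.1.** An input process is generated by an admissible policy if and only if each $u^i_t$ is a Borel function of $\big(\mathcal O^i_t,\ \xi_{0:t-D},\ \Gamma^i(\theta_t)\bar\xi_t\big)$.

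*Proof.* See Appendix.

The admissible inputs therefore form a linear space. With $\rho^0:=\operatorname{Tr}Q(P-LL^\top)$, each of them satisfies

$$\ell_t=\rho^0+\mathbb E\left[\|z_t\|_Q^2+\|u_t\|_R^2\right].\tag{7}$$

**Lemma 3.2.** If $J_T(\gamma)<\infty$, there is an admissible input of no greater $T$-step cost that has the form

$$u_t=\sum_{s=0}^tU_{t,s}\,\xi_s.\tag{8}$$

Here $U^i_{t,s}$ is a function of $\mathcal O^i_t$. For $t\ge D-1$, the rows of $[U^i_{t,t}\ \cdots\ U^i_{t,t-D+1}]$ lie in the row space of $\Gamma^i(\theta_t)$.

*Proof.* See Appendix.

### 3.2 Network Paths and Controller Coordinates

At time $t$, every player knows $\mathcal C_t:=(\theta_{-D:t-H},\xi_{0:t-D})$. Put $a_t=\theta_{t-H}$ and $\omega_t=\theta_{t-H:t}$.

Let $\Omega_a$ be the finite set of paths $\omega=(\omega^0,\dots,\omega^H)$ with $\omega^0=a$ and $p(\omega):=\prod_{k=1}^Hp(\omega^{k-1},\omega^k)>0$. Two paths in $\Omega_a$ are *$i$-equivalent* if they give the same value of $o^i(\omega^H)$, and the same values of $o^j(\omega^k)$ for all $j$ and all $0\le k\le H-e^{ij}(\omega^H)$. Knowing $\mathcal O^i_t$ is the same as knowing $\theta_{-D:t-H}$ and the $i$-equivalence class of $\omega_t$.

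**Definition 3.1.** A *table* at $a$ is a vector- or matrix-valued function on $\Omega_a$. Tables carry the inner product

$$\langle f,g\rangle=\sum_{\omega\in\Omega_a} p(\omega)\operatorname{Tr}f(\omega)^\top g(\omega).$$

Constant matrices multiply a table entry by entry. Operators on vector tables act on matrix tables column by column.

For $p(a,b)>0$, the shift $S_{ab}$ takes tables at $a$ to tables at $b$ by

$$(S_{ab}f)(\omega)=f(a,\omega^0,\dots,\omega^{H-1}),$$

where the right side means $f(a)$ if $H=0$. Writing $S_t=S_{a_ta_{t+1}}$, we have

$$(S_tf)(\omega_{t+1})=f(\omega_t),\qquad \sum_bp(a,b)\|S_{ab}f\|^2=\|f\|^2.\tag{9}$$

For a family of operators $X=(X_b)$, define $\mathcal E_aX=\sum_bp(a,b)S_{ab}^*X_bS_{ab}$.

The information constraints are described by two subspaces.

* $\mathcal U_a$ consists of the $\mathbb R^m$-valued tables $\varphi$ such that each $\varphi^i$ is constant on $i$-equivalence classes.
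* $\mathcal V_a$ consists of the $\mathbb R^{m\times rD}$-valued tables $U$ such that each $U^i$ is constant on $i$-equivalence classes, and the rows of $U^i(\omega)$ lie in the row space of $\Gamma^i(\omega^H)$.

Let $\mathcal S$ be a subspace of input tables, with orthogonal projection $\Pi_{\mathcal S}$. For a positive semidefinite operator $M$ on the corresponding state tables, define

$$\begin{gathered}\Psi=\Pi_{\mathcal S}(R+B^\top MB)\big|_{\mathcal S},\qquad K=-\Psi^{-1}\Pi_{\mathcal S}B^\top MA,\\ \operatorname{Ric}_{\mathcal S}(M)=Q+A^\top M(A+BK).\end{gathered}\tag{10}$$

Completing the square gives, for every state table $\zeta$ and every $\varphi\in\mathcal S$,

$$\|\zeta\|_Q^2+\|\varphi\|_R^2+\|A\zeta+B\varphi\|_M^2=\|\zeta\|^2_{\operatorname{Ric}_{\mathcal S}(M)}+\|\varphi-K\zeta\|^2_\Psi.\tag{11}$$

### 3.3 The Optimal Controller

For $Z=[Z^0\ \cdots\ Z^{D-1}]$ with $n\times r$ blocks, define the constant matrices $\Delta$ and $\Lambda$ by

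$$Z\Delta=[0\ \ Z^0\ \cdots\ Z^{D-2}],\qquad Z\Lambda=Z^{D-1}.$$

Let $\bar L=[L\ 0\ \cdots\ 0]$, regarded as a constant table.

The unknowns below are operators $X_a$ on $\mathbb R^n$-valued tables, operators $Y_a$ on $\mathbb R^{n\times rD}$-valued tables, and $\mathbb R^{n\times rD}$-valued tables $g_a$:

$$X_a=\operatorname{Ric}_{\mathcal U_a}(\mathcal E_aX),\tag{12}$$

$$Y_a=\operatorname{Ric}_{\mathcal V_a}(M_a),\qquad \|Z\|^2_{M_a}:=\|Z\Lambda\|^2_{\mathcal E_aX}+\|Z\Delta\|^2_{\mathcal E_aY},\tag{13}$$

$$g_a=(A+B\bar K_a)^*f_a,\qquad f_a:=\Big(\sum_bp(a,b)S_{ab}^*(Y_b\bar L+g_b)\Big)\Delta^\top.\tag{14}$$

Here $(\Psi_a,K_a)$ and $(\bar\Psi_a,\bar K_a)$ denote the operators (10) associated with (12) and (13), respectively. The equations are solved in the order given, and the last is linear.

**Lemma 3.3.** Equations (12)–(14) have exactly one solution that is bounded uniformly in $a$ and has $X_a,Y_a\succeq0$. Iterating each equation from zero converges to this solution. Moreover, there are $c'$ and $\lambda<1$ such that, from any initial mode and table, the systems

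$$\zeta_{t+1}=S_t(A+BK_{a_t})\zeta_t,\qquad Z_{t+1}=S_t\big(((A+B\bar K_{a_t})Z_t)\Delta\big)$$

satisfy $\mathbb E\|\zeta_t\|^2\le c'\lambda^t\|\zeta_0\|^2$ and $\mathbb E\|Z_t\|^2\le c'\lambda^t\|Z_0\|^2$.

*Proof.* See Appendix.

From this solution, define

$$\begin{gathered}\kappa_a=-\bar\Psi_a^{-1}\Pi_{\mathcal V_a}B^\top f_a,\qquad h_a(Z)=\|Z\|^2_{Y_a}+2\langle g_a,Z\rangle,\\ \rho_a=\rho^0+\sum_bp(a,b)h_b(\bar L)-\|\kappa_a\|^2_{\bar\Psi_a}.\end{gathered}\tag{15}$$

By (9) and $R\succ0$, the quantities $K_a,\bar K_a,f_a,\kappa_a,\rho_a$ are also bounded uniformly in $a$.

**Theorem 3.1.** Under the assumptions of Section 2, let $\gamma^*$ apply the input

$$u^*_t=\varphi_t(\omega_t)+U_t(\omega_t)\bar\xi_t,\qquad \varphi_t=K_{a_t}\zeta_t,\qquad U_t=\bar K_{a_t}Z_t+\kappa_{a_t},\tag{16}$$

where $\zeta_0=0$, $Z_0=\bar L$ and, with $Z_t^+:=AZ_t+BU_t$,

$$\begin{aligned}Z_{t+1}&=S_t(Z^+_t\Delta)+\bar L,\\ \zeta_{t+1}&=S_t\big(A\zeta_t+B\varphi_t+Z_t^+\Lambda\,\xi_{t-D+1}\big).\end{aligned}\tag{17}$$

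Let $J_T^*=\sum_{t=0}^{T-1}\mathbb E\rho_{a_t}$. Then the following hold.

(i) The policy $\gamma^*$ is admissible, and its state and input are bounded in mean square.

(ii) There is a constant $c$ such that, for every $T$ and every admissible $\gamma$ with input $u$,

$$|J_T(\gamma^*)-J^*_T|\le c,\qquad J_T(\gamma)\ge J_T^*-c+\frac12\sum_{t=0}^{T-1}\mathbb E\|u_t-u_t^*\|_R^2.\tag{18}$$

In particular, $\gamma^*$ solves Problem 2.1.

(iii) If $\Theta$ is finite, the optimal average cost exists and equals $\sum_a\pi_a\rho_a$, where $\pi$ is the Cesàro limit of the law of $\theta_t$.

*Proof.* See Section 4.

**Remark 3.1.** Suppose each network state has at most $\nu$ successors. Then (12) and (13) each consist of $|\Theta|$ coupled equations, of dimension at most $n\nu^H$ and $nrD\nu^H$, respectively. For $H=0$, uniqueness shows that every $X_a$ equals the centralized LQR solution $X$. For infinite $\Theta$, the theorem characterizes the optimum but does not give a finite computation.

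**Remark 3.2.** Every player can run (17), together with the filter (6) delayed by $D$ steps. The private signals needed in (16) are

$$\Gamma^{j,k}\bar\xi_t=y^j_{t-k}-C_j\Big(A^{D-k}z_{t-D}+\sum_{\tau=t-D}^{t-k-1}A^{t-k-1-\tau}Bu_\tau\Big).$$

By the proof of Lemma 3.1, a player who holds $y^j_{t-k}$ can compute every input that has a nonzero coefficient here. These inputs may instead be included in the messages.

### 3.4 Comparison With the Two Player Solution

The plant of Matni et al. (2014) is

$$x^i_{t+1}=A_{ii}x^i_t+A_{ij}x^j_{t-D+1}+B_{ii}u^i_t+w^i_t,\qquad y^i_t=x^i_t,\qquad \{i,j\}=\{1,2\},\tag{19}$$

with independent noises of covariance $W^i$. Stacking delayed copies of the states puts it in the form (1), and $P=W$ satisfies (2). Write $e^j$ for the effective delay out of player $j$. Write $\operatorname{Ric}_j$ for the map (10) with $\mathcal S$ the inputs of player $j$ alone.

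**Corollary 3.1.** For (19) with $P=W$ and $H=0$, define backwards from $k=D$

$$X^{j,k}_a=\begin{cases}X,&e^j(a)\le k,\\ \operatorname{Ric}_j\big(\sum_bp(a,b)X_b^{j,k+1}\big),&e^j(a)>k.\end{cases}\tag{20}$$

The optimal controller applies the corresponding gain to the part of the state caused by $\xi^j_{t-k}$, and

$$\rho_a=\sum_bp(a,b)\sum_{j=1}^2\operatorname{Tr}\big(C_jX_b^{j,0}C_j^\top W^j\big).$$

Suppose further that $\theta_t=(e^1_t,e^2_t)$ and $e^j_{t+1}=\min(d^j_{t+1},e^j_t+1)$, with i.i.d. link delays $d_t\in\{0,\dots,D\}^2$. Then the second case of (20) does not depend on $a$, and it reads

$$X^{j,k}=\operatorname{Ric}_j\big(p^{j,k}X+(1-p^{j,k})X^{j,k+1}\big),\qquad p^{j,k}=\mathbb P(d^j_t\le k+1),\tag{21}$$

with $X^{j,D}=X$.

*Proof.* See Appendix.

**Remark 3.3.** Theorem 3.1 of Matni et al. (2014) has the shape of (21), but takes its weights from the long run distribution of the effective delay. The weights must instead be conditioned on the information not having arrived yet.

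For example, let $D=2$ and let $d^j_t$ be uniform on $\{0,1,2\}$. Then $p^{j,0}=2/3$, whereas the stationary probabilities of $e^j\le0$ and $e^j\le1$ are $1/3$ and $7/9$. Equations (20) and (21) supply the correction.

When $\Theta$ is finite, the controller of Corollary 3.1 switches among finitely many linear systems. This structure does not survive the passage to output feedback.

**Proposition 3.1.** There is an instance with $N=2$, $D=2$, $H=0$ and i.i.d. delays that has the following property. Suppose that an admissible policy is linear in $y$ for each network history, and that the coefficient of $y^i_t$ in $u^i_t$ ranges over a fixed finite set. Then its average cost is strictly larger than the optimum. In particular, no controller that switches among finitely many linear systems according to the delay history is optimal.

*Proof.* See Appendix.

## 4. Controller Derivation

Throughout this section, $c$ denotes a constant that may change from line to line but depends on neither the horizon nor the policy.

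### 4.1 Controller States and Their Dynamics

Any function of $(\mathcal C_t,\omega_t)$ can be written as $f(\omega_t)$, where $f$ is a $\mathcal C_t$-measurable table at $a_t$. Given $\mathcal C_t$, the path $\omega_t$ has law $p(\omega)$ on $\Omega_{a_t}$. Hence $f$ is almost surely unique, and the second moment of $f(\omega_t)$ is $\mathbb E\|f\|^2$.

Consider a square integrable input of the form given by Lemma 3.2. By (6),

$$z_t=\sum_{s\le t}Z_{t,s}\xi_s,\qquad Z_{s,s}=L,\qquad Z_{t+1,s}=AZ_{t,s}+BU_{t,s}.$$

For $t\ge D-1$, define tables by

$$\begin{aligned}\zeta_t(\omega_t)&=\sum_{s\le t-D}Z_{t,s}\xi_s,&\quad Z_t(\omega_t)&=[Z_{t,t}\ \cdots\ Z_{t,t-D+1}],\\ \varphi_t(\omega_t)&=\sum_{s\le t-D}U_{t,s}\xi_s,& U_t(\omega_t)&=[U_{t,t}\ \cdots\ U_{t,t-D+1}].\end{aligned}$$

Lemma 3.2 gives $\varphi_t\in\mathcal U_{a_t}$ and $U_t\in\mathcal V_{a_t}$. The recursion for $Z_{t,s}$, together with (9) and the uniqueness of tables, shows that these four tables satisfy (17).

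The innovations are orthonormal and independent of $\theta$. Thus (7) gives, for $t\ge D-1$,

$$\ell_t=\rho^0+\mathbb E\big[\|\zeta_t\|_Q^2+\|\varphi_t\|_R^2+\|Z_t\|_Q^2+\|U_t\|_R^2\big].\tag{22}$$

In the same way, $\sigma_t:=\mathbb E\|z_t\|^2$ equals $\mathbb E\|\zeta_t\|^2+\mathbb E\|Z_t\|^2$ for these $t$.

We can now prove part (i). The tables generated by (16) and (17) are $\mathcal C_t$-measurable, with $\varphi_t\in\mathcal U_{a_t}$ and $U_t\in\mathcal V_{a_t}$. So $\gamma^*$ is admissible by Lemma 3.1.

Induction using (6), (9) and the identity $Z\bar\xi_t=Z\Lambda\xi_{t-D+1}+Z\Delta\bar\xi_{t+1}$ gives

$$z_t=\zeta_t(\omega_t)+Z_t(\omega_t)\bar\xi_t .$$

The tables $Z_t,U_t$ depend only on $\theta$, while $\zeta_t,\varphi_t$ are linear in $\xi_{0:t-D}$ for fixed $\theta$. Hence $u^*$ has the form (8), and for $t\ge D-1$ its tables are the ones defined above.

Under $\gamma^*$, the table $Z_t$ obeys the second system of Lemma 3.3 with the added forcing $S_t(B\kappa_{a_t}\Delta)+\bar L$. This forcing is $\mathcal C_{t+1}$-measurable and bounded in mean square. Superposition, the Markov property and Minkowski's inequality then bound $\mathbb E\|Z_t\|^2$ uniformly in $t$.

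The forcing $S_t(Z_t^+\Lambda\xi_{t-D+1})$ of $\zeta_t$ is therefore bounded in mean square, and the same argument bounds $\mathbb E\|\zeta_t\|^2$. This proves (i).

### 4.2 Finite Horizon Dynamic Programming Identity

Return to a general input of the form in Lemma 3.2. For $t\ge D-1$, define

$$V_t=\mathbb E\big[\|\zeta_t\|^2_{X_{a_t}}+h_{a_t}(Z_t)\big].$$

We condition on $\mathcal C_t$ and write $a=a_t$.

The vector $\xi_{t-D+1}$ is standard normal and independent of $(\mathcal C_t,a_{t+1})$. So (17) gives

$$\mathbb E\big[\|\zeta_{t+1}\|^2_{X_{a_{t+1}}}\,\big|\,\mathcal C_t\big]=\|A\zeta_t+B\varphi_t\|^2_{\mathcal E_aX}+\|Z_t^+\Lambda\|^2_{\mathcal E_aX}.$$

Expanding $h_b(S_{ab}(Z_t^+\Delta)+\bar L)$ and averaging over $b$ gives

$$\mathbb E\big[h_{a_{t+1}}(Z_{t+1})\,\big|\,\mathcal C_t\big]=\|Z_t^+\Delta\|^2_{\mathcal E_aY}+2\langle f_a,Z_t^+\rangle+\sum_bp(a,b)h_b(\bar L).$$

The two terms that are quadratic in $Z_t^+$ add up to $\|Z^+_t\|^2_{M_a}$.

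We now complete both squares. By (11) and (12),

$$\|\zeta_t\|_Q^2+\|\varphi_t\|_R^2+\|A\zeta_t+B\varphi_t\|^2_{\mathcal E_aX}=\|\zeta_t\|^2_{X_a}+\|\varphi_t-K_a\zeta_t\|^2_{\Psi_a}.$$

Put $\tilde U=U_t-\bar K_aZ_t\in\mathcal V_a$. By (11) and (13)–(15),

$$\begin{aligned}&\|Z_t\|_Q^2+\|U_t\|_R^2+\|Z_t^+\|^2_{M_a}+2\langle f_a,Z_t^+\rangle\\ &\qquad=\|Z_t\|^2_{Y_a}+\|\tilde U\|^2_{\bar\Psi_a}+2\langle g_a,Z_t\rangle+2\langle\Pi_{\mathcal V_a}B^\top f_a,\tilde U\rangle\\ &\qquad=h_a(Z_t)+\|\tilde U-\kappa_a\|^2_{\bar\Psi_a}-\|\kappa_a\|^2_{\bar\Psi_a}.\end{aligned}$$

Combining these four displays with (22) yields

$$\begin{aligned}\ell_t+V_{t+1}-V_t=\mathbb E\rho_{a_t}&+\mathbb E\|\varphi_t-K_{a_t}\zeta_t\|^2_{\Psi_{a_t}}\\&+\mathbb E\|U_t-\bar K_{a_t}Z_t-\kappa_{a_t}\|^2_{\bar\Psi_{a_t}}.\end{aligned}\tag{23}$$

### 4.3 Infinite Horizon Solution

Under $\gamma^*$ both squares in (23) vanish, and $V_t$ is bounded. Summing over $t$ gives the first bound in (18).

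For the lower bound, fix $T$ and a policy of finite cost. By Lemma 3.2 we may take its input to have the form (8). This policy need not be stabilizing, so the terminal term in (23) must be controlled.

By (5)–(7), there is a constant $c_1$ such that, for $\tau\le\tau'\le T$,

$$\sum_{t=\tau}^{\tau'}\sigma_t\le c_1\big(\sigma_\tau+J_{\tau'}-J_\tau+\tau'-\tau\big).\tag{24}$$

Note that $\sigma_0=\operatorname{Tr}LL^\top$ for every policy. We first claim that

$$J_\tau\ge J^*_\tau-c(1+\sigma_\tau),\qquad 0\le\tau\le T.\tag{25}$$

For $\tau<D-1$ this holds because $J_\tau\ge0$ and $\rho$ is bounded. For $\tau\ge D-1$, summing (23) gives

$$J_\tau\ge J^*_\tau-c+(J_{D-1}+V_{D-1})-V_\tau .$$

By (24), $\sigma_{D-1}\le c(1+J_{D-1})$. Since $X_a,Y_a\succeq0$ and $g_a$ is bounded, $V_{D-1}\ge-c\sqrt{\sigma_{D-1}}$. Hence $J_{D-1}+V_{D-1}\ge-c$. Finally $V_\tau\le c(1+\sigma_\tau)$, which proves (25).

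Now set $\bar\rho=\sup_a|\rho_a|$ and $\mu=\max\{\sigma_0,\ c_1(1+\bar\rho)\}$. Let $\tau$ be the last time in $\{0,\dots,T\}$ with $\sigma_\tau\le\mu$. Then (24) gives

$$(T-\tau)\mu\le c_1(\mu+J_T-J_\tau+T-\tau),$$

so that $J_T-J_\tau\ge(T-\tau)\bar\rho-\mu\ge J_T^*-J_\tau^*-\mu$. Adding (25), we conclude that

$$J_T(\gamma)\ge J_T^*-c\quad\text{for every admissible }\gamma.\tag{26}$$

If $u$ is admissible, then so is $(u+u^*)/2$. The cost is a convex quadratic function of the input, so

$$J_T(u)+J_T(u^*)-2J_T\Big(\frac{u+u^*}2\Big)\ge\frac12\sum_{t<T}\mathbb E\|u_t-u^*_t\|_R^2 .$$

Applying (26) to the midpoint, and the first bound in (18) to $u^*$, completes the proof of (ii).

Part (iii) follows because the laws of a finite Markov chain converge in the Cesàro sense. ∎

## 5. Conclusion

We have given an exact solution to the partially nested LQG output feedback problem with bounded random delays and a stationary prior. It applies to any number of players and any acknowledgment lag. One family of Riccati equations governs the response to innovations that all players know, and a second governs the evolution of the gains on recent innovations. For state feedback with acknowledgments, the solution reduces to a corrected form of the two player recursion.

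The bound $D$ forces the communication graph to be strongly connected, so unbounded delays and general sparsity patterns are not covered. The dimension of the equations can also grow exponentially with $H$. We have not determined when this growth can be avoided.

## Appendix A. Proofs

**Proof of Lemma 3.1.** We apply the reduction of Ho and Chu (1972) along each network path. Let $\tilde{\mathcal I}^i_t$ be (3) with $y$ replaced by $\eta$. We have

$$y^j_s-\eta^j_s=\sum_{\tau<s}\sum_kC_jA^{s-\tau-1}B_ku^k_\tau.\tag{A.1}$$

Suppose that $s\le t-e^{ij}_t$ and that $u^k_\tau$ has a nonzero coefficient in (A.1). By (A3), $\tau\le s-e^{jk}_s$. By (A1) and (A2), it follows that $\tau\le t-e^{ik}_t$. Applying (A1) and (A2) once more gives $\tau-e^{kl}_\tau\le t-e^{il}_t$ for every $l$.

Thus $\mathcal I^k_\tau\subset\mathcal I^i_t$ and $\tilde{\mathcal I}^k_\tau\subset\tilde{\mathcal I}^i_t$. Player $i$ can identify these subsets, because it holds $o^k_\tau$.

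Take an input that is adapted to either family of information sets. Assume inductively that $\mathcal I^k_\tau$ and $\tilde{\mathcal I}^k_\tau$ determine each other for all $k$ and all $\tau<t$. For each measurement in $\mathcal I^i_t$, the right side of (A.1) can then be computed from either $\mathcal I^i_t$ or $\tilde{\mathcal I}^i_t$. So these two sets also determine each other, and the two families admit the same inputs.

Finally, $\tilde{\mathcal I}^i_t$ contains $\eta_{0:t-D}$, which is equivalent to $\xi_{0:t-D}$ because $F$ is injective. Given these, the remaining measurements are equivalent to $\Gamma^i(\theta_t)\bar\xi_t$. ∎

**Proof of Lemma 3.2.** Since $R\succ0$, the inputs $u_{0:T-1}$ are square integrable. Define

$$U_{t,s}=\mathbb E[u_t\xi_s^\top\mid\theta],\qquad \hat u_t=\sum_{s\le t}U_{t,s}\xi_s.$$

Fix $\theta$. By Lemma 3.1, $u^i_t$ is a function of $E\xi_{0:t}$, where the matrix $E$ extracts $\xi_{0:t-D}$ and $\Gamma^i(\theta_t)\bar\xi_t$. Both the function and $E$ depend on $\theta$ only through $\mathcal O^i_t$. Since $\xi$ is independent of $\theta$, the same is true of $U^i_{t,s}$.

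The component of the standard Gaussian vector $\xi_{0:t}$ in $\ker E$ is centered and independent of $E\xi_{0:t}$. Hence the rows of $\mathbb E[u^i_t\xi_{0:t}^\top\mid\theta]$ lie in the row space of $E$. This proves the row space condition and the admissibility of $\hat u$.

Let $\hat z$ be the solution of (6) under $\hat u$. Given $\theta$, the difference $u-\hat u$ is orthogonal to every $\xi_s$. So is $z-\hat z$, which is a linear function of $u-\hat u$. Both differences are therefore orthogonal to $\hat u$ and $\hat z$. The cross terms in (7) vanish, and $J_T(u)\ge J_T(\hat u)$. ∎

**Proof of Lemma 3.3.** By (11), each of (12) and (13) is the Bellman equation of a jump linear system with mode $a_t$ and inputs adapted to $a_{0:t}$.

For (12), the system is $\zeta_{t+1}=S_t(A\zeta_t+B\varphi_t)$ with $\varphi_t\in\mathcal U_{a_t}$, and the stage cost is $\|\zeta\|_Q^2+\|\varphi\|_R^2$.

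For (13), the system is $Z_{t+1}=S_t((AZ_t+BU_t)\Delta)$ with $U_t\in\mathcal V_{a_t}$, and the stage cost is

$$\|Z\|_Q^2+\|U\|_R^2+\|(AZ+BU)\Lambda\|^2_{\mathcal E_aX}.$$

Write $\zeta$ for the state of either system, and $\mathcal J$ for its total expected cost. We use two properties, with a constant $c$ independent of the initial mode and table:

(a) Some input achieves $\mathcal J\le c\|\zeta_0\|^2$.

(b) Every input satisfies $\sum_t\mathbb E\|\zeta_t\|^2\le c(\|\zeta_0\|^2+\mathcal J)$.

*Consequences of (a) and (b).* The iterates of the Bellman equation from zero are the finite horizon value operators. They increase, and by (a) they are bounded by $cI$. Each mode has finitely many successors and $R\succ0$, so the Bellman map is continuous and the limit $X$ is a solution.

Under the corresponding feedback, summing the Bellman equation gives $\mathcal J\le\|\zeta_0\|^2_{X_{a_0}}$. By (b), the closed loop quantity $\Xi_{a_0}(\zeta_0):=\sum_t\mathbb E\|\zeta_t\|^2$ lies between $\|\zeta_0\|^2$ and $c'\|\zeta_0\|^2$ for a uniform constant $c'$. The Markov property gives

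$$\mathbb E\,\Xi_{a_1}(\zeta_1)=\Xi_{a_0}(\zeta_0)-\|\zeta_0\|^2\le(1-1/c')\,\Xi_{a_0}(\zeta_0).$$

Iterating proves exponential decay with $\lambda=1-1/c'$.

Let $X'$ be another bounded positive semidefinite solution. By monotonicity it dominates every iterate, so $X'\succeq X$. Conversely, using the feedback of $X$ in the Bellman equation of $X'$ gives

$$\|\zeta_0\|^2_{X'_{a_0}}\le\|\zeta_0\|^2_{X_{a_0}}+\mathbb E\|\zeta_t\|^2_{X'_{a_t}}.$$

The last term tends to zero, so $X'=X$.

*Verification for (12).* Apply zero input for $H$ steps. After $H$ shifts the table $\zeta_H$ is constant, with value $A^H\zeta_0(a_0,\dots,a_H)$. From then on apply a centralized stabilizing gain. This is allowed because constant tables belong to $\mathcal U_a$, and with (9) it proves (a).

The realized entries satisfy $\zeta_{t+1}(\omega_{t+1})=A\zeta_t(\omega_t)+B\varphi_t(\omega_t)$. Taking expectations in (5) proves (b).

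*Verification for (13).* We now know that $X$ is bounded, so the stage cost is a uniformly bounded quadratic form. Since $\Delta^D=0$, zero input brings the state to zero in $D$ steps, which proves (a).

For the same reason, $Z_t(\omega_t)$ is a fixed linear function of the last $D$ realized inputs, and of $Z_0(\omega_0)$ when $t<D$. This proves (b).

*Equation (14).* For a bounded family of tables $q=(q_b)$, define

$$(\mathcal Tq)_a=(A+B\bar K_a)^*\Big[\Big(\sum_bp(a,b)S^*_{ab}q_b\Big)\Delta^\top\Big].$$

Along the closed loop system for $Z$ in the lemma, $\langle(\mathcal T^tq)_{a_0},Z_0\rangle=\mathbb E\langle q_{a_t},Z_t\rangle$. So $\mathcal T^t$ has norm at most $(c'\lambda^t)^{1/2}$ with respect to the supremum over $a$.

Equation (14) reads $g=\mathcal T(Y\bar L+g)$. Its unique bounded solution is therefore $g=\sum_{t\ge1}\mathcal T^t(Y\bar L)$. ∎

**Proof of Corollary 3.1.** Take $F=\operatorname{diag}(F_1,F_2)$ with $F_jF_j^\top=W^j$. Then $L=C^\top F$ and $\rho^0=0$.

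A disturbance needs $D$ steps to reach the other subsystem, so $G_0,\dots,G_{D-1}$ are block diagonal. Each $F_j$ is injective. The row space of $\Gamma^i(a)$ is therefore spanned by the coordinates of those $\xi^j_{t-k}$ with $k\ge e^{ij}(a)$.

It follows that $\mathcal V_a$ is a product over the column blocks $(j,k)$. Block $(j,k)$ may use all inputs if $e^j(a)\le k$, and only those of player $j$ otherwise. In the first case, (A1) gives $e^j(b)\le k+1$ for every successor $b$.

Hence the operator that multiplies block $(j,k)$ by $X^{j,k}_a$ is a bounded solution of (13), and it equals $Y_a$ by uniqueness. The table $Y_b\bar L$ is supported on the blocks with $k=0$, which right multiplication by $\Delta^\top$ annihilates. So $g=0$ and $\kappa=0$. The controller and the cost now follow from (15) and (16).

In the i.i.d. case, suppose $e^j_t>k$. Then $e^j_{t+1}\le k+1$ holds exactly when $d^j_{t+1}\le k+1$. Backward induction on $k$ gives (21). ∎

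**Proof of Proposition 3.1.** Let $\theta_t=e^{12}_t=e^{21}_t$ be i.i.d. and uniform on $\{1,2\}$. Let the $\xi^i_t$ be independent standard normal scalars. With $\{i,j\}=\{1,2\}$, take the measurements and stage cost

$$y^i_t=\xi^i_t+\tfrac12\xi^j_{t-1},\qquad \sum_i\Big[\tfrac12(u^i_t)^2+(u^i_t+u^j_{t-1}-\xi^j_{t-1})^2\Big].$$

Charging the second cost term one step later, this is realized by the states

$$x^i_t=\big(\xi^i_t,\ \ \xi^i_{t-1},\ \ u^i_{t-1}-\xi^i_{t-1},\ \ u^i_{t-1}+u^j_{t-2}-\xi^j_{t-2}\big).$$

Here $A$ is nilpotent, $CA^kB=0$ for all $k$, $P=W$ and $F=I$. All assumptions of Section 2 hold.

*Reduction to a scalar problem.* The cost splits into two identical chains according to the parity of $t+i$. Along one chain, a single player is active at each time. Denote its input and innovation by $u_t$ and $\xi_t$. The stage cost of the chain is $\frac12u_t^2+(u_t+u_{t-1}-\xi_{t-1})^2$.

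In an input of the form (8), terms in the innovations of the other chain only add cost, and deleting them preserves admissibility. So write

$$u_t=\alpha_t\xi_t+\chi_t,\qquad \chi_t=\beta_t\xi_{t-1}+\varphi_t,$$

where $\varphi_t$ is linear in $\xi_{0:t-2}$ and all coefficients are functions of the delays up to time $t$. The only constraint is that $\beta_t=\alpha_t/2$ when $\theta_t=2$.

For $t\ge1$, the expected stage cost plus $\frac12\mathbb E(\chi_t^2-\chi_{t-1}^2)$ equals

$$\mathbb E\Big[\tfrac32\alpha_t^2+\beta_t^2+(\beta_t+\alpha_{t-1}-1)^2\Big]+2\,\mathbb E\big(\varphi_t+\tfrac12\chi_{t-1}\big)^2.\tag{A.2}$$

*Solution of the scalar problem.* Let $h(\alpha)=q\alpha^2-2l\alpha$, where $q,l\in(0,\frac34)$ solve

$$q=\frac34-\frac1{8(2+q)},\qquad l=\frac34-\frac{2l+1}{8(2+q)}.$$

Explicitly, $q=(\sqrt{113}-5)/8$ and $l=q/(\frac52-2q)$.

Minimize the first bracket of (A.2) plus $h(\alpha_t)$. If $\theta_t=1$, the minimizer is

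$$\beta_t=\tfrac12(1-\alpha_{t-1}),\qquad \alpha_t=\alpha^\circ:=\frac{l}{3/2+q},$$

and the minimum is $\frac12(1-\alpha_{t-1})^2$ plus a constant. If $\theta_t=2$, the minimizer is

$$\alpha_t=\psi(\alpha_{t-1}):=\frac{l+(1-\alpha_{t-1})/2}{2+q},$$

and the minimum is $(1-\alpha_{t-1})^2-(2+q)\psi(\alpha_{t-1})^2$. By the choice of $q$ and $l$, the average of the two minima is $h(\alpha_{t-1})$ plus a constant.

Let $\gamma^\circ$ use these minimizers on both chains, with $\alpha_{-1}=0$ and $\varphi_t=-\chi_{t-1}/2$. Its variables are bounded in mean square. Summing (A.2) shows that no input of the form (8) that is bounded in mean square has smaller average cost. This class contains $u^*$, so $\gamma^\circ$ is optimal.

*The optimal gain takes infinitely many values.* The equation $\psi(\alpha^\circ)=\alpha^\circ$ would force $\alpha^\circ=\frac12$, whereas $l<\frac34$ and $q>0$ give $\alpha^\circ<\frac12$. The map $\psi$ is affine with slope in $(-1,0)$, so the iterates $\psi^k(\alpha^\circ)$ are all distinct.

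For $t\ge k$, we have $\alpha_t=\psi^k(\alpha^\circ)$ whenever $\theta_{t-k}=1$ and the next $k$ delays equal $2$. This event has probability $2^{-k-1}$.

Now let $\gamma$ be as in the proposition. Its coefficient of $y^i_t$ is also its coefficient of $\xi^i_t$. Choose $k$ such that $\psi^k(\alpha^\circ)$ lies at distance $\delta>0$ from the finite set of possible coefficients. Then

$$\mathbb E\|u_t-u_t^\circ\|^2\ge\delta^22^{-k-1}\qquad\text{for all }t\ge k.$$

Adding the second bound in (18) for $\gamma$ and for $\gamma^\circ$ gives

$$J_T(\gamma)+J_T(\gamma^\circ)-2J_T^*\ge\frac14\sum_{t<T}\mathbb E\|u_t-u^\circ_t\|_R^2-2c .$$

Since $J_T(\gamma^\circ)-J_T^*=o(T)$, we conclude that $\liminf_{T\to\infty}\frac1T\left(J_T(\gamma)-J^*_T\right)>0$. ∎
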